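\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,fullpage}
\newcommand{\bx}{\bm{x}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf How many population totals are needed to analyze voluntary survey data?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Calibration of a voluntary sample needs only population totals, but its validity under a propensity score model depends on choosing the entropy that matches the link function. We determine the cost of dropping this requirement when the outcome regression is unrestricted. With $n$ respondents, $p$ auxiliary variables and an unknown monotone Lipschitz link, totals fixed in advance permit root-$n$ estimation if and only if their number is at least of order $n^{p/2}$. Any other summary prepared in advance needs order $n$ bits when $p\ge2$, and any exchange with the data holder that does not involve the study variable needs order $n^{1/2}$ bits. In contrast, one total requested after the survey is enough. From the sample alone we construct a function whose population total gives an asymptotically normal and doubly robust estimator under every entropy. It is as efficient as if the unit-level data and the propensity scores were known, with no smoothness of the link, the covariate distribution or the regression. A fixed number of further totals gives an asymptotically exact confidence interval.
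\end{abstract}

\section{Introduction}

Voluntary samples are inexpensive, but their participants select themselves. The usual remedy is to calibrate the sample to population totals of auxiliary variables (Deville and S\"arndal, 1992). Much of the appeal of calibration is that the frame, by which we mean the file of unit-level auxiliary values, can stay with the agency that holds it.

Kwon, Kim and Qiu (2024) describe what such totals achieve. Each generalized entropy corresponds to a link function, and calibration on $p+1$ totals removes the selection bias if the propensity score follows that link or the outcome regression is linear. The choice of entropy is therefore a modeling assumption; see also Haziza and Lesage (2016). In their Remark 3, Kwon et al.\ point out that analysts seldom see the frame. Yet their two-step method uses one further total whose summand depends on the sample, so that it must be requested after the survey. This suggests the question studied here. How many totals, and of which kind, are needed for inference that is valid under all entropies at once, without a model for the outcome?

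Earlier work approaches this question from two sides. On the weighting side, Chan, Yam and Zhang (2016) obtain efficiency by calibrating on a growing basis when the propensity score and the outcome regression are both smooth. Liu and Qin (2022) allow an unknown monotone link, using the frame and smoothness conditions. Hirshberg and Wager (2021) and Gu et al.\ (2026) leave the propensity score unrestricted, using an outcome class and unit-level data. Sheng, Sun and Huang (2026) and the preprint arXiv:2612.47287 study estimation and sharp bounds from a given list of summaries. None of these papers determines how long the list must be.

On the prediction side, model calibration (Wu and Sitter, 2001) and mass imputation (Kim et al., 2021) use the total of a fitted function. When inclusion probabilities are known, a wrong regression model is harmless if its residuals are orthogonal to their inverses (Firth and Bennett, 1998). The closest precedent for our positive result is Kim et al.\ (2022). They showed that a multicalibrated predictor (H\'ebert-Johnson et al., 2018) extends this protection to a class of unknown propensity scores. Combined with online learning algorithms (Gupta et al., 2022; Haghtalab, Jordan and Zhao, 2023), their argument bounds the error of the mean in our setting by a multiple of $(\log n/n)^{1/2}$. That bound exceeds the standard error, so it gives neither a limit distribution nor efficiency.

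In this paper, we show that the answer depends sharply on when and how the totals are chosen. Table \ref{tab:summary} lists the results. A single requested total can replace the whole frame with no first-order loss. Totals fixed in advance must be as numerous as the cells of a complete cross-classification with $n^{1/2}$ classes per variable, although selection depends on only one index. Multipurpose weights cannot be built from a few totals, however many calibration steps are used. To our knowledge, both the efficiency theorem and the lower bounds are new.

\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
What the agency releases & Necessary & Sufficient & Theorem\\ \midrule
Totals fixed in advance & $n^{p/2}$ totals & $n^{p/2}$ totals & 3\\
Any advance summary, $p\ge2$ & $n$ bits & $n\log n$ bits & 4(a)\\
Replies to requests not using $y$ & $n^{1/2}$ bits & $n^{1/2}\log n$ bits if $p=1$ & 4(b)\\
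A requested total using $y$ & & one total & 1\\ \bottomrule
\end{tabular}
\caption{Order of the information needed for root-$n$ estimation when the entropy is unknown.}
\label{tab:summary}
\end{table}

Section 2 gives the setup. Section 3 constructs the estimator and its confidence interval. Section 4 treats totals fixed in advance, and Section 5 treats other forms of release. Section 6 concludes. The proofs are in the Appendix.

\section{Basic setup}

Let $(\bx_i,y_i,\delta_i)$, $i=1,\ldots,N$, be independent and identically distributed, with $\bx_i\in\mathbb{R}^p$ and $|y_i|\le1$. The intercept is not counted in $p$. The analyst observes $(\bx_i,y_i)$ in the sample $S=\{i:\delta_i=1\}$ and wishes to estimate $Y=\sum_{i=1}^Ny_i$. The agency holds $\bx_1,\ldots,\bx_N$. We assume that $\delta\perp y\mid\bx$ and that $\pi(\bx)=\Pr(\delta=1\mid\bx)>0$, and we write $m(\bx)=E(y\mid\bx)$.

We condition on $\delta_1,\ldots,\delta_N$. The $n$ respondents are then drawn from a law $Q$ and the $N_0=N-n$ nonrespondents from a law $P$, with the same conditional distribution of $y$ given $\bx$. By Bayes' rule,
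\[
w(\bx)=\frac{dP}{dQ}(\bx)\propto\frac{1}{\pi(\bx)}-1 .
\]
Put $\omega_i=1+(N_0/n)w(\bx_i)$. Then $\omega_i-1$ equals $1/\pi(\bx_i)-1$ up to a common factor that tends to one in probability. We write $Qh$ and $Ph$ for expectations over a new unit, with any data-dependent function $h$ held fixed, and $\|h\|^2=Qh^2$. Limits are taken as $n\to\infty$ with $n/N$ bounded away from one. The case $n/N\to0$ is included.

Calibration with an entropy $G$ corresponds to the model $1/\pi(\bx)=\rho^{(1)}(\phi_0+\bx^\top\bphi)$, where $\rho^{(1)}$ is the derivative of the convex conjugate of $G$ (Kwon et al., 2024). Whatever $G$ is, $\rho^{(1)}$ is increasing, so every set $\{w>a\}$ is a halfspace. Under the usual overlap condition $w\le B$, the identity $w=\int_0^B1_{\{w>a\}}\,da$ expresses $w$ as a mixture of indicators of halfspaces.

We need only this property. Let $\cC$ be a known class of sets that contains the halfspaces, has finite Vapnik--Chervonenkis (VC) dimension $d$, and satisfies the usual measurability conditions. For the halfspaces themselves, $d=p+1$. The propensity score model is as follows.
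\begin{description}
\item[(PS)] $w(\bx)=\int1_{C_a}(\bx)\,\nu(da)$ for a jointly measurable family $C_a\in\cC$ and a signed measure $\nu$ of total variation at most $B$. Subject to fixed $\cC$ and $B$, the laws $Q$ and $P$ are arbitrary and may change with $n$.
\end{description}
Model (PS) covers every entropy, and links with jumps or flat parts. With a larger $\cC$, it covers an unknown monotone link applied to a polynomial of fixed degree, and any finite union of such models. It places no restriction on $m$. The constant $B$ need not be known.

For a function $\hat m$ computed from the sample, consider
\begin{equation}
\widehat Y=\sum_{i=1}^N\hat m(\bx_i)+\sum_{i\in S}\{y_i-\hat m(\bx_i)\}.
\label{est}
\end{equation}
The first sum is the only quantity requested from the agency. Since $\widehat Y-Y=\sum_{i\notin S}\{\hat m(\bx_i)-y_i\}$, the expected error given the sample is
\begin{equation}
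N_0\,Q\{w(\hat m-m)\}.
\label{dual}
\end{equation}
Calibration makes the error in the weights orthogonal to every regression function in a model. Expression (\ref{dual}) calls for the dual property: the error in the imputation should be nearly orthogonal to every $w$ in (PS). Imposing this on the sample residuals is not enough, because any interpolant of the data would qualify. The property must hold at covariate values that the analyst never sees.

\section{Estimation from one requested total}

We split each indicator $1_C$ into its averages over a few cells and a remainder. Post-stratification handles the cell averages efficiently. The remainders are numerous but have small variance, which allows the imputation error to be made orthogonal to all of them up to $o_p(n^{-1/2})$.

Set
\[
\ell=\log n,\qquad s=\lfloor n/\ell\rfloor,\qquad \epsilon=\ell^{-4},\qquad \lambda=\ell^3n^{-1/2},\qquad \Lambda=(n\ell)^{1/2}.
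\]
Divide $S$ at random into $S_0$, $S_1$ and $S_2$, of sizes $s$, $s$ and $n_2=n-2s$. Let $Q_0$ be the empirical law of $S_0$. From $S_0$ we prepare three objects.
\begin{enumerate}
\item A working regression estimate $m_0$ with values in $[-1,1]$. Any method may be used.
\item A partition $\mathcal A$ of $\mathbb{R}^p$. Let $\cC_0\subset\cC$ contain one set for each trace of $\cC$ on the points of $S_0$. Take a maximal family $C_1,\ldots,C_J$ in $\cC_0$ with $Q_0(C_j\triangle C_{j'})>\epsilon$ for $j\ne j'$, and form the atoms that it generates. Merge all atoms of $Q_0$-mass below $n^{-1/4}$ into one atom of largest mass. The resulting sets are the cells of $\mathcal A$.
\item A class of test functions. With $\Pi_0$ denoting averaging within cells under $Q_0$, let
\[
\cG=\{\pm(1_C-\Pi_01_C):C\in\cC_0\}\cup\{\pm\epsilon^{1/2}1_A:A\in\mathcal A\}.
\]
\end{enumerate}
The imputation function is then obtained in two steps.
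\begin{description}
\item{[Step 1]} Label the units of $S_1$ by $t=1,\ldots,s$. If
\begin{equation}
\max_{g\in\cG}\frac1s\sum_{t=1}^sg(\bx_t)\{y_t-m_0(\bx_t)\}\le\frac1\Lambda,
\label{test}
\end{equation}
put $\tilde m=m_0$. Otherwise put $\tilde m=\bar m=s^{-1}\sum_{t=1}^sm_t$, where, recursively,
\begin{equation}
\begin{gathered}
q_t(g)\propto\exp\Big[\lambda\sum_{j<t}g(\bx_j)\{y_j-m_j(\bx_j)\}\Big],\qquad \sum_{g\in\cG}q_t(g)=1,\\
g_t=\sum_{g\in\cG}q_t(g)\,g,\qquad m_t=\max\{-1,\min(1,m_0+\Lambda g_t)\}.
\end{gathered}
\label{rec}
\end{equation}
\item{[Step 2]} On each cell $A$, let $\hat m$ equal $\tilde m$ plus the mean of $y_i-\tilde m(\bx_i)$ over the units of $S_2$ in $A$. An empty mean is zero. Request $\sum_{i=1}^N\hat m(\bx_i)$ and compute (\ref{est}).
\end{description}

Recursion (\ref{rec}) is a stochastic saddle-point method (Nemirovski et al., 2009) of the kind used for multicalibration. We apply it only to functions of small variance, and we anchor it at $m_0$ so that accuracy of prediction is retained.

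The test (\ref{test}) keeps the working model when no correction is needed. It gives protection under the following outcome regression model, which covers linear and logistic regression.
\begin{description}
\item[(OR)] The laws $Q$ and $P$ are fixed, $\bx$ is bounded, and $w\le B$ is otherwise arbitrary. For a twice continuously differentiable function $\mu(\bx;\bbeta)$, we have $m=\mu(\cdot\,;\bbeta_0)$. With probability tending to one, $m_0=\mu(\cdot\,;\hat\bbeta)$ on the support of $Q$, where $\hat\bbeta-\bbeta_0=O_p(s^{-1/2})$.
\end{description}

\begin{theorem}
\label{thm:one}
Suppose that (PS) or (OR) holds. There is a function $m^\circ$ with $|m^\circ|\le3$, determined by $Q$ and the data in $S_0\cup S_1$, such that $e=y-m^\circ(\bx)$ satisfies $Pe=Q(we)=o_p(n^{-1/2})$ and
\begin{equation}
\widehat Y-Y=\frac{N_0}{n_2}\sum_{i\in S_2}w(\bx_i)e_i-\sum_{i\notin S}e_i+o_p(n^{-1/2}N).
\label{lin}
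\end{equation}
If in addition $\|m_0-m\|=o_p(1)$, then
\begin{equation}
\widehat Y=\sum_{i=1}^N\big[m(\bx_i)+\delta_i\omega_i\{y_i-m(\bx_i)\}\big]+o_p(n^{-1/2}N).
\label{eff}
\end{equation}
\end{theorem}

Because the laws in (PS) may change with $n$, expansion (\ref{lin}) is uniform over links, covariate distributions and outcome regressions. It holds however poor the working model is.

Expansion (\ref{eff}) requires no rate of convergence. Its condition holds for every fixed $Q$ when $m_0$ is a suitable nearest-neighbor estimate (Stone, 1977). The leading term is the difference estimator based on the true regression and the true propensity scores. Thus $\widehat Y$ attains the bound $N\,E\{(1/\pi-1)V(y\mid\bx)\}$ of Godambe and Joshi (1965) asymptotically, and $\widehat Y/N$ attains the semiparametric efficiency bound for $E(y)$ (Hahn, 1998). Access to the frame cannot improve these bounds.

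A confidence interval requires little more. Fix $R\ge1$, let $\hat e_i=y_i-\hat m(\bx_i)$, and draw independent standard normal variables $z_{r0}$ and $z_{ri}$, for $r=1,\ldots,R$ and $i\in S_2$. Let $h_0(\bx)$ and $h_r(\bx)$ be the means of $\hat e_i^2$ and of $z_{ri}\hat e_i$ over the units of $S_2$ in the cell of $\bx$. Define
\[
T_r=\sum_{i\notin S}h_r(\bx_i)+z_{r0}\Big\{\sum_{i\notin S}h_0(\bx_i)\Big\}^{1/2},\qquad r=1,\ldots,R.
\]
A sum over $i\notin S$ is a population total minus a known sample sum. Hence $\widehat Y,T_1,\ldots,T_R$ need $R+2$ totals, which can be requested together. Using a Student limit with few replicates follows the method of random groups and Lam (2022).

\begin{theorem}
\label{thm:ci}
Suppose that (PS) or (OR) holds and that $V(y\mid\bx)$ is bounded below by a positive constant. Then $(\widehat Y-Y)/(R^{-1}\sum_{r=1}^RT_r^2)^{1/2}$ converges in distribution to Student's $t$ with $R$ degrees of freedom.
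\end{theorem}

\begin{remark}
An agency that receives the sample could compute any estimator itself. A total asks much less. It can be added up across separate registers, or estimated from a reference probability sample. The function $\hat m$ is the same for every target population. Also, $|\hat m|\le3$, so for given $\hat m$ the total can be released with $\varepsilon$-differential privacy by adding Laplace noise of scale $6/\varepsilon$ (Dwork et al., 2006). Theorem \ref{thm:one} is unaffected if $\varepsilon Nn^{-1/2}\to\infty$.
\end{remark}

\section{Totals published in advance}

We now ask whether the request can be avoided. To separate this question from the sampling error of the frame, this section and the next use the limiting experiment $N=\infty$. The agency knows the law of $\bx$ under $P$, and a total is reported as the exact mean $Pb$ of a function $b(\bx)$. The analyst has $n$ observations from $Q$ and estimates $\theta=Py$.

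Let $\cM$ be the set of pairs $(Q,P)$ with $\bx\in[0,1]^p$, $|y|\le1$ and
\[
w(\bx)=f(\bx^\top\bphi),\qquad \|\bphi\|_1=1,
\]
where $f$ is increasing and $1$-Lipschitz and $1/2\le w\le2$ on $[0,1]^p$. This is a submodel of (PS) with strong overlap. By (\ref{risk}) in the Appendix, one requested total gives $\sup_{\cM}E|P\hat m-\theta|=O(n^{-1/2})$.

For $k$ totals fixed in advance, the best possible risk is
\[
\mathcal R(n,k)=\inf_{b_1,\ldots,b_k}\ \inf_{\hat\theta}\ \sup_{\cM}E|\hat\theta-\theta|.
\]
Here the $b_j$ are arbitrary bounded measurable functions of $\bx$, and $\hat\theta$ is any function of the sample and of $Pb_1,\ldots,Pb_k$. It need not be a weighting estimator.

\begin{theorem}
\label{thm:fixed}
There are positive constants $c_p$ and $C_p$ such that, for all large $n$ and $1\le k\le n^{p/2}$,
\[
c_p\max\big\{k^{-1},(nk)^{-1/(p+2)}\big\}\le\mathcal R(n,k)\le C_p\,k^{-1/p}.
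\]
Consequently, $\mathcal R(n,k_n)=O(n^{-1/2})$ if and only if $\liminf_nk_n/n^{p/2}>0$.
\end{theorem}

With a known entropy, $p+1$ published totals give the root-$n$ rate under the regularity conditions of Kwon et al.\ (2024). With an unknown entropy, no fixed list is even consistent. When $p\ge3$, the root-$n$ rate requires many more totals than there are respondents. The reason is that the list must be ready for an oscillation of the link at every frequency and in every direction, although only one direction matters in a given survey.

\begin{remark}
Smoother links do not remove the dependence on $p$. If $f$ must have $\alpha\ge1$ bounded derivatives, the proof applies with $D=\lceil3(nk)^{1/(p+2\alpha)}\rceil$ and with $\tau$ a small multiple of $D^{-\alpha}$. It shows that the root-$n$ rate needs at least order $n^{p/(2\alpha)}$ totals.
\end{remark}

\section{Other forms of release}

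The agency could publish quantiles, a fitted model, a synthetic population or a microdata sample. It could also answer a sequence of requests while the analyst builds weights. We cover these possibilities by allowing any message of $k_n$ bits. Both parties may use shared random numbers, and $\hat\theta$ may be any function of the message, the random numbers and the full sample.

\begin{theorem}
\label{thm:bits}
In each of the following cases, $n^{1/2}\sup_{\cM}E|\hat\theta-\theta|\to\infty$.
\begin{enumerate}
\item[(a)] $p\ge2$, the message depends only on the law of $\bx$ under $P$ and on the random numbers, and $k_n=o(n)$.
\item[(b)] $p\ge1$, the message may also depend on $\{\bx_i:i\in S\}$, and $k_n=o(n^{1/2})$.
\end{enumerate}
Conversely, the root-$n$ rate is attained by a message as in (a) with $O(n\log n)$ bits, and with $O(n^{1/2}\log n)$ bits if $p=1$.
\end{theorem}

The message of $O(n\log n)$ bits is a rounded microdata sample of $n$ records. By part (a), no advance summary is more economical by more than a logarithmic factor when $p\ge2$.

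Part (b) covers every dialogue in which the requests do not use $y$, because the replies can be joined into one message. It therefore covers two-step calibration and any multi-step extension with weights free of $y$. If totals are reported to $O(\log n)$ digits, such a method needs at least order $n^{1/2}/\log n$ of them to attain the root-$n$ rate under all entropies. The dependence of the requested total on the study variable is thus essential in Theorem \ref{thm:one}.

\section{Concluding Remark}

The entropy need not be chosen if the agency will compute one total after the survey. The resulting estimator is doubly robust and loses nothing to first order relative to full access to the frame. Without such a request, the information needed grows as a power of the sample size, and for fixed totals the exponent is exactly $p/2$.

Our results concern bounded outcomes and fixed $p$, and the lower bounds are for the experiment $N=\infty$. The tuning constants were chosen to keep the proofs short, and the construction takes $n^{O(p)}$ operations for halfspaces. We make no claim about its performance in moderate samples. For $p\ge2$, we have not determined the order of $\mathcal R(n,k)$ below the threshold, nor given an upper bound matching Theorem \ref{thm:bits}(b).

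\section*{Appendix}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

\subsection*{Two lemmas}

We use the following standard facts. The class $\cC$ has at most $(j+1)^d$ traces on $j$ points. Haussler (1995) gives $J\le\mathrm e(d+1)(2\mathrm e/\epsilon)^d$. The dual class of $\cC$ has VC dimension below $2^{d+1}$ (Assouad, 1983), so the number $K$ of atoms is at most $(J+1)^{2^{d+1}}$. Hence $J$ and $K$ are bounded by a fixed power of $\ell$, and $\log|\cG|=O(\ell)$. If a class of sets $H$ has at most $\kappa$ traces on any $2s$ points, then
\begin{equation}
\begin{aligned}
\Pr\{\sup\nolimits_H|Q_0(H)-Q(H)|>a\}&\le8\kappa\exp(-sa^2/32),\\
\Pr\{Q_0(H)=0\text{ and }Q(H)>a\text{ for some }H\}&\le2\kappa\,2^{-sa/2};
\end{aligned}
\label{vc}
\end{equation}
see Devroye, Gy\"orfi and Lugosi (1996, Chapters 12 and 13). Let $\Pi$ denote averaging within cells under $Q$. It is an orthogonal projection in $L^2(Q)$.

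\begin{lemma}
\label{lem:cells}
For $n\ge n_0(d)$, there is an event $\mathcal E_0$, determined by $S_0$ and of probability at least $1-n^{-2}$, on which:
\begin{enumerate}
\item[(i)] $Q(A)\ge n^{-1/4}/2$ for all $A\in\mathcal A$;
\item[(ii)] $\|(I-\Pi)1_C\|^2\le2\epsilon$ for all $C\in\cC$, and $\|g\|^2\le2\epsilon$ for all $g\in\cG$;
\item[(iii)] $|Q\{h(I-\Pi)1_C\}|\le2\max_{g\in\cG}Q(gh)+2n^{-0.9}$ for all $C\in\cC$ and all $h$ with $|h|\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar J$ be the deterministic bound on $J$. Consider the intersections of at most $\bar J+1$ members of $\cC$ or their complements. The logarithm of their number of traces is bounded by a power of $\ell$. Apply the first bound in (\ref{vc}) to this class with $a=n^{-0.45}$, and sum over atoms. Apply the second to the sets $C\triangle C'$ with $a=n^{-0.9}$. With probability at least $1-n^{-2}$, two statements then hold:
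\begin{itemize}
\item $Q_0$ and $Q$ differ by at most $n^{-0.4}$ on $H$ and on $H\cap C$, for every union of atoms $H$ and every $C\in\cC$;
\item $Q(C\triangle C')\le n^{-0.9}$ whenever $C,C'\in\cC$ have the same trace on $S_0$.
\end{itemize}
The largest atom has $Q_0$-mass at least $1/K$, so every cell has $Q_0$-mass at least $n^{-1/4}$. This gives (i) and
\begin{equation}
\sup\nolimits_{\bx}|(\Pi_0-\Pi)1_C(\bx)|\le2n^{-0.15}.
\label{proj}
\end{equation}

Given $C$, let $C'\in\cC_0$ have the same trace. By maximality, $Q_0(C\triangle C_j)\le\epsilon$ for some $j$. The set $C_j$ differs from a union of cells $H$ only on small atoms. Hence
\[
\|(I-\Pi)1_C\|^2\le Q(C\triangle H)\le\epsilon+Kn^{-1/4}+3n^{-0.4}\le1.5\epsilon .
\]
Together with (\ref{proj}), this proves (ii). Finally, since $\Pi_01_C=\Pi_01_{C'}$,
\[
(I-\Pi)1_C=(1_{C'}-\Pi_01_{C'})+(1_C-1_{C'})+(\Pi_0-\Pi)1_C .
\]
The first term belongs to $\cG$. The last is a linear combination of the functions $\epsilon^{1/2}1_A$ whose absolute coefficients sum to at most $2Kn^{-0.15}\epsilon^{-1/2}\le1$. Since $\cG=-\cG$, part (iii) follows.
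\end{proof}

\begin{lemma}
\label{lem:seq}
Let $m_0$ and a finite class $\cG=-\cG$ be fixed, with $|m_0|\le1$, $|g|\le1$ and $\|g\|^2\le v$. For $0<\lambda\le1/4$, put $\eta=\log|\cG|/(\lambda s)+4\lambda v$. Then recursion (\ref{rec}) satisfies
\[
E\Big[\tfrac12\|\bar m-m\|^2+\Lambda\max_{g\in\cG}Q\{g(m-\bar m)\}\Big]\le\tfrac12\|m_0-m\|^2+2\Lambda\eta .
\]
Also, $\Gamma=\max_g|s^{-1}\sum_tg(\bx_t)\{y_t-m_0(\bx_t)\}-Q\{g(m-m_0)\}|$ satisfies $E\Gamma\le\eta$.
\end{lemma}

\begin{proof}
Put $a_t(g)=g(\bx_t)\{y_t-m_t(\bx_t)\}$, so that $|a_t|\le2$. Given the earlier units, $a_t(g)$ has mean $\bar a_t(g)=Q\{g(m-m_t)\}$ and second moment at most $4v$. We use the inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$.

Applied to the successive ratios of $\sum_g\exp\{\lambda\sum_{j\le t}a_j(g)\}$, it gives
\[
\max_g\sum_ta_t(g)\le\frac{\log|\cG|}{\lambda}+\sum_t\sum_gq_t(g)\{a_t(g)+\lambda a_t(g)^2\}.
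\]
Therefore $E\max_g\sum_ta_t(g)\le s\eta+E\sum_tQ\{g_t(m-m_t)\}$.

Applied conditionally, it gives $E\exp[\lambda\sum_t\{\bar a_t(g)-a_t(g)\}]\le\exp(4\lambda^2sv)$. Summing over $g$ and using Jensen's inequality,
\[
E\max_g\sum_t\{\bar a_t(g)-a_t(g)\}\le s\eta .
\]
The same argument with $m_0$ in place of $m_t$ proves $E\Gamma\le\eta$. Adding the two bounds,
\begin{equation}
E\max_gQ\{g(m-\bar m)\}\le2\eta+\frac1s\,E\sum_tQ\{g_t(m-m_t)\}.
\label{regret}
\end{equation}

At each $\bx$, $m_t$ is the projection of $m_0+\Lambda g_t$ onto $[-1,1]$, and $m$ lies in this interval. Hence $(m-m_t)(m_0+\Lambda g_t-m_t)\le0$, so that
\[
\Lambda g_t(m-m_t)\le(m-m_t)(m_t-m_0)\le\tfrac12(m-m_0)^2-\tfrac12(m-m_t)^2 .
\]
Substitute this in (\ref{regret}) and use $\|\bar m-m\|^2\le s^{-1}\sum_t\|m_t-m\|^2$.
\end{proof}

\subsection*{Proof of Theorem 1}

We work on $\mathcal E_0$ and apply Lemma \ref{lem:seq} conditionally on $S_0$, with $v=2\epsilon$. Then $\eta=O(\ell^{-1}n^{-1/2})$ and $\Lambda\eta=O(\ell^{-1/2})$. Put $\Delta=\max_gQ\{g(m-\tilde m)\}$. Every such maximum is nonnegative because $\cG=-\cG$. Whichever way (\ref{test}) is decided,
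\[
\Delta\le\Lambda^{-1}+\Gamma+\max_gQ\{g(m-\bar m)\},\qquad \|\tilde m-m\|^2\le\|m_0-m\|^2+\|\bar m-m\|^2 .
\]
Since $\|m_0-m\|\le2$, it follows that
\begin{equation}
E(\Delta\mid S_0)=O\{(n\ell)^{-1/2}\},\qquad E(\|\tilde m-m\|^2\mid S_0)\le2\|m_0-m\|^2+O(\ell^{-1/2}).
\label{step1}
\end{equation}
Define $m^\circ=\tilde m+\Pi(m-\tilde m)$. Then $|e|\le4$, $e$ has $Q$-mean zero in every cell, and $m-m^\circ=(I-\Pi)(m-\tilde m)$. We first show that, under either model,
\begin{equation}
Q(we)=o_p(n^{-1/2}),\qquad \|w-\Pi w\|=o_p(1).
\label{key}
\end{equation}

Under (PS), Lemma \ref{lem:cells}(ii) and Minkowski's inequality give $\|w-\Pi w\|\le B(2\epsilon)^{1/2}$. Since $I-\Pi$ is self-adjoint, Lemma \ref{lem:cells}(iii) gives
\begin{equation}
|Q(we)|=\Big|\int Q\{(m-\tilde m)(I-\Pi)1_{C_a}\}\,\nu(da)\Big|\le2B(\Delta+n^{-0.9}).
\label{bias}
\end{equation}
Now (\ref{key}) follows from (\ref{step1}).

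Under (OR), $\max_gQ\{g(m-m_0)\}\le(2\epsilon)^{1/2}\|m_0-m\|=O_p(\ell^{-3/2}n^{-1/2})$. This quantity and $\Gamma$ are $o_p(1/\Lambda)$, so $\tilde m=m_0$ with probability tending to one. Fix a cube containing the support of $\bx$. On it, each coordinate is a constant plus an integral of halfspace indicators, so $\|x_j-\Pi x_j\|=O(\epsilon^{1/2})$. If $h$ is $L$-Lipschitz on the cube, comparison with the cellwise constant function $h(\Pi\bx)$ gives $\|(I-\Pi)h\|=O(L\epsilon^{1/2})$. The function $\mu(\cdot\,;\hat\bbeta)-\mu(\cdot\,;\bbeta_0)$ has $L=O_p(s^{-1/2})$. Hence $Q(we)=O_p(\ell^{-3/2}n^{-1/2})$. Lipschitz functions are dense in $L^2(Q)$ and $w$ is fixed, so the second part of (\ref{key}) also holds.

We turn to Step 2. Let $n_A$ be the number of units of $S_2$ in cell $A$, and $\bar e_A$ their mean of $e_i$. By Lemma \ref{lem:cells}(i) and Chernoff's bound, with probability $1-O(n^{-2})$,
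\begin{equation}
\max_A|n_2Q(A)/n_A-1|\le n^{-1/4}.
\label{counts}
\end{equation}
On this event, $\hat m=m^\circ+\bar e_A$ on $A$. Writing $A(i)$ for the cell of $\bx_i$, we have $Q\{w(\hat m-m)\}=W-Q(we)$, where
\[
W=\sum_AQ(w1_A)\,\bar e_A=\frac1{n_2}\sum_{i\in S_2}\frac{n_2Q\{A(i)\}}{n_{A(i)}}\,(\Pi w)(\bx_i)\,e_i .
\]
Given $S_0$, $S_1$ and the cell labels in $S_2$, these $e_i$ are independent, centered and bounded. Thus $E|W|=O(Bn^{-1/2})$ on the two events, and $|\hat m-m|\le4$ always. With (\ref{step1}) and (\ref{bias}), this yields
\begin{equation}
E|Q\{w(\hat m-m)\}|\le C(d)\,Bn^{-1/2}
\label{risk}
\end{equation}
for every $Q$ and every function $w$ of the form in (PS), whether or not $Qw=1$.

Under either model, the same conditioning and (\ref{counts}) give
\[
\max_A|\bar e_A|=o_p(1),\qquad W=\frac1{n_2}\sum_{i\in S_2}(\Pi w)(\bx_i)e_i+O_p(n^{-3/4}).
\]
Given $S_0$ and $S_1$, the average over $S_2$ of $(w-\Pi w)e$ has mean $Q(we)$ and variance at most $16\|w-\Pi w\|^2/n_2$. So (\ref{key}) implies $W=n_2^{-1}\sum_{S_2}w(\bx_i)e_i+o_p(n^{-1/2})$. Finally,
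\[
\widehat Y-Y=\sum_{i\notin S}\bar e_{A(i)}-\sum_{i\notin S}e_i .
\]
Given the sample, the first sum has mean $N_0W$ and variance at most $N_0\max_A\bar e_A^2=o_p(N^2/n)$. This proves (\ref{lin}).

If $\|m_0-m\|=o_p(1)$, then $\|m^\circ-m\|=o_p(1)$ by (\ref{step1}). Replacing $e_i$ by $y_i-m(\bx_i)$ changes the leading term of (\ref{lin}) by a quantity with conditional mean zero and conditional variance $O(N^2\|m^\circ-m\|^2/n)$. Replacing the average over $S_2$ by the average over $S$ then changes it by a centered quantity of variance $O(N^2s/n^2)$. Both changes are $o_p(n^{-1/2}N)$, which proves (\ref{eff}). \qed

\subsection*{Proof of Theorem 2}

Put $V_n=N_0^2\,Q(w^2e^2)/n_2+N_0Pe^2$. Since $E(e^2\mid\bx)\ge V(y\mid\bx)$ and $Qw^2\ge1$, $V_n$ has exact order $N^2/n$. Given $S_0$ and $S_1$, the leading term of (\ref{lin}) is a sum of independent variables bounded by $O(N/n)$. Its mean is zero, and its variance is $V_n\{1+o_p(1)\}$ by (\ref{key}). Lyapunov's theorem shows that $(\widehat Y-Y)/V_n^{1/2}$ is asymptotically standard normal.

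Let $N_A$ be the number of nonrespondents in $A$, and put $\hat\omega_i=1+N_{A(i)}/n_{A(i)}$. Given the whole population and $\hat m$, the $T_r$ are independent and exactly $N(0,\hat V)$, where
\[
\hat V=\sum_{i\in S_2}\{(\hat\omega_i-1)^2+(\hat\omega_i-1)\}\hat e_i^2=\sum_{i\in S_2}\hat\omega_i(\hat\omega_i-1)\hat e_i^2 .
\]
By Hoeffding's inequality, $\max_A|N_A/N_0-P(A)|=o_p(n^{-1/4})$. With Lemma \ref{lem:cells}(i) and (\ref{counts}), this gives $\hat\omega_i-1=(N_0/n_2)\{(\Pi w)(\bx_i)+o_p(1)\}$ uniformly in $i$. Also, $\max_i|\hat e_i-e_i|=o_p(1)$. The conditional law of large numbers and (\ref{key}) give $\hat V/V_n\to1$ in probability. On $\{\hat V>0\}$, the variables $T_r/\hat V^{1/2}$ are standard normal and independent of the data. The result follows. \qed

\subsection*{Proof of Theorem 3}

\emph{Upper bound.} Divide $[0,1]^p$ into $D^p$ equal cubes, with $D=\lfloor k^{1/p}\rfloor$, and publish their $P$-probabilities. Let $[\bx]$ be the center of the cube containing $\bx$. Construct $\hat m$ from the pairs $([\bx_i],y_i)$, with $\cC$ the halfspaces. The table determines $\hat\theta=P\,\hat m([\bx])$, and
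\[
\hat\theta-\theta=Q\big[w(\bx)\{\hat m([\bx])-y\}\big].
\]
Replacing $w(\bx)$ by $w([\bx])$ changes this by at most $2/D$. The resulting expression is bounded by (\ref{risk}), applied to the law of $([\bx],y)$ with $B=2$. The risk is therefore $O(k^{-1/p}+n^{-1/2})=O(k^{-1/p})$.

\emph{A two-point bound.} Fix $b_1,\ldots,b_k$. Suppose that we have a finitely supported law $Q$, an index $z=\bx^\top\bphi\in[0,1]$ with $\|\bphi\|_1=1$, and functions $u$ and $v$ bounded by one, such that $u$ is an $L$-Lipschitz function of $z$, $L\ge4$, and
\begin{equation}
Qv=Q(vb_1)=\cdots=Q(vb_k)=0,\qquad Qv^2\ge\tfrac12,\qquad n\,Q(u-v)^2\le L^2 .
\label{witness}
\end{equation}
Put $\tau=1/(8L)\le1/32$ and $w_0=1+(z-Qz)/4$. Define
\[
P=w_0Q,\qquad P'=(w_0+\tau v)Q,\qquad Q'=\frac1c\,\frac{w_0+\tau v}{w_0+\tau u}\,Q,
\]
where $c$ normalizes $Q'$. Since $w_0+\tau u\in[0.71,1.29]$, we have $c\in[0.91,1.09]$. The ratio $dP'/dQ'=c(w_0+\tau u)$ takes values in $[1/2,2]$ and is a function of $z$ with slope between $c/8$ and $3c/8$. Thus, with $y=v(\bx)$, both $(Q,P)$ and $(Q',P')$ belong to $\cM$.

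By (\ref{witness}), the two pairs have identical published totals, while their values of $\theta$ differ by $\tau Qv^2\ge\tau/2$. Moreover,
\[
\chi^2(Q',Q)\le\frac{\tau^2Q(u-v)^2}{(0.71\times0.91)^2}\le\frac{3}{64n}.
\]
By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. The two risks of any estimator therefore add up to at least $\tau/4$, and one of them is at least $1/(64L)$. It remains to construct $(Q,u,v)$.

\emph{The term $k^{-1}$.} Take the $k+2$ points $(j/(k+1),0,\ldots,0)$, $j=0,\ldots,k+1$. Some nonzero signed measure on them annihilates $1,b_1,\ldots,b_k$. After scaling, it equals $vQ$ with $v=\pm1$. Let $z=x_1$ and let $u$ interpolate $v$ linearly. Then (\ref{witness}) holds with $L=2(k+1)$.

\emph{The term $(nk)^{-1/(p+2)}$.} We begin with a dimension argument familiar from bounds on approximate rank (Klivans and Sherstov, 2010). Let $D=\lceil3(nk)^{1/(p+2)}\rceil$. Since $k\le n^{p/2}$, we have $D^p\ge3k$, and so $a=(k+1)/D^p<1$. Under the uniform law on the grid $\{0,1/D,\ldots,(D-1)/D\}^p$, the functions
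\[
\chi_{\bxi}(\bx)=\exp(2\pi\mathrm i\,\bxi^\top\bx),\qquad \bxi\in\{1,\ldots,D\}^p,
\]
form an orthonormal basis. Let $\mathcal V$ be the complex span of $1,b_1,\ldots,b_k$ on the grid. The squared norms of the projections of the $\chi_{\bxi}$ onto $\mathcal V$ add up to at most $k+1$. For some $\bxi$, the $L^2$ distance from $\chi_{\bxi}$ to $\mathcal V$ is therefore at least $(1-a)^{1/2}\ge1-a$. The same holds for the distance in the supremum norm.

By the Hahn--Banach theorem, some complex measure of total variation one annihilates $\mathcal V$ and integrates $\chi_{\bxi}$ to a real number at least $1-a$. Write it as $\bar\psi Q$, with $|\psi|=1$ and $Q$ a probability law on the grid. Then $Q|\psi-\chi_{\bxi}|^2\le2a$. Let $v$ be the real or the imaginary part of $\psi$, chosen so that $Qv^2\ge1/2$, and let $u$ be the same part of $\chi_{\bxi}$. Since the $b_j$ are real, $v$ satisfies the equalities in (\ref{witness}). The function $u$ is Lipschitz in $z=\bxi^\top\bx/\|\bxi\|_1$ with constant $L=2\pi pD$. Finally,
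\[
n\,Q(u-v)^2\le2na\le4nk/D^p\le D^2\le L^2 .
\]
This proves the lower bound. The last assertion of the theorem follows because $\mathcal R(n,k)$ is nonincreasing in $k$. \qed

\subsection*{Proof of Theorem 4}

\emph{Upper bounds.} Use the rounding in the preceding proof with $D=\lfloor n^{1/2}\rfloor$. The agency releases $[\bx]$ for $n$ independent draws from $P$. Averaging $\hat m$ over them adds at most $3n^{-1/2}$ to the risk. If $p=1$, the agency can instead release the $D$ cell probabilities rounded to multiples of $1/n$, at the same cost.

\emph{Lower bounds.} As in the index problem of communication complexity (Kremer, Nisan and Ron, 1999), we show that a short message cannot serve most of many possible questions. Here we must also allow for the analyst's sample, which is informative about $P$.

Let $p'=2$ in case (a) and $p'=1$ in case (b). Suppose that, along a subsequence, the risk is at most $c_0n^{-1/2}$ on $\cM$ and $k_n=o(n^{p'/2})$. Below, $C$ denotes constants that depend only on $c_0$. Put
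\[
\tau=24(c_0+1)n^{-1/2},\qquad D=4\lfloor1/(160\tau)\rfloor .
\]
Let $\mathcal X$ be the grid $\{0,1/D,\ldots,(D-1)/D\}^{p'}$, and let $\bxi$ range over $\{1,\ldots,D/4\}^{p'}$, both padded with zeros to dimension $p$. The grid has $M=D^{p'}\le n$ points. The number $F$ of values of $\bxi$ has exact order $n^{p'/2}$. Define
\[
z_{\bxi}=\bxi^\top\bx/\|\bxi\|_1,\qquad u_{\bxi}=\cos(2\pi\bxi^\top\bx).
\]
As vectors indexed by $\mathcal X$, the $u_{\bxi}$ are orthogonal, sum to zero and have squared length $M/2$.

Draw a law $P^*$ on $\mathcal X$ from the Dirichlet distribution with all parameters one. For each $\bxi$, put $Q\propto P^*/(1+z_{\bxi}/4)$ and $y=u_{\bxi}(\bx)$, and consider the hypotheses
\[
H_0:\ P=P^*,\qquad H_1:\ P\propto P^*/(1-\tau u_{\bxi}).
\]
In both cases, for large $n$, $w$ is a function of $z_{\bxi}\in[0,1]$ with logarithmic derivative in $[1/10,7/20]$. This is because $2\pi\|\bxi\|_1\tau/(1-\tau)\le1/10$. As $Qw=1$, both pairs belong to $\cM$.

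The sample can be generated by drawing from $P^*$ and accepting each draw with probability $1/(1+z_{\bxi}/4)\ge4/5$. Let $X$ consist of the first $2n$ draws and all auxiliary random numbers. Except on an event of probability $o(1)$, the sample is a function of $X$ and $\bxi$. On that event, replace it by $n$ copies of a fixed point. In case (b), $z_{\bxi}=x_1$ for every $\bxi$, so the sampled covariates do not involve $\bxi$. In both cases, therefore, the message $Z$ is a function of $X$ and the $\bx$-marginal of $P$ that does not involve $\bxi$. Let $\mathrm{TV}_{\bxi}$ be the total variation distance between the laws of $(X,Z)$ under the two hypotheses.

We first bound $\mathrm{TV}_{\bxi}$ from below. Under $H_0$, $\theta=P^*u_{\bxi}$. Under $H_1$,
\[
\theta=P^*u_{\bxi}+\tau\{P^*u_{\bxi}^2-(P^*u_{\bxi})^2\}+O(\tau^2).
\]
For $|h|\le1$, the Dirichlet variance of $P^*h$ is at most $1/(M+1)$. Hence $\theta-P^*u_{\bxi}\ge3\tau/8$ under $H_1$ with probability $1-o(1)$, uniformly in $\bxi$. The mean $\bar u$ of $u_{\bxi}$ over the $2n$ draws satisfies $E|\bar u-P^*u_{\bxi}|\le n^{-1/2}$. By Markov's inequality, the test that rejects $H_0$ when $\hat\theta-\bar u>\tau/4$ has error probabilities at most $1/6+o(1)$ and $1/3+o(1)$. Thus
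\begin{equation}
\min\nolimits_{\bxi}\mathrm{TV}_{\bxi}\ge1/2-o(1).
\label{tvlow}
\end{equation}

We next bound the average of $\mathrm{TV}_{\bxi}$ from above. Multiply $P^*$ by an independent gamma variable of shape $M+2n$, and call the resulting vector $(\gamma_{\bx})_{\bx\in\mathcal X}$. Given $X$, its entries are independent gamma variables with unit rate and shapes $\alpha_{\bx}$, where $\alpha_{\bx}-1$ counts the draws at $\bx$. With $\bar\alpha=(M+2n)/M$, we have $E\gamma_{\bx}^2\le2\bar\alpha^2$ and $\tau^2M\bar\alpha\le C$.

Under $H_0$, $P$ is the normalization of $\gamma$. Under $H_1$, it is the normalization of a gamma vector with the same shapes and rates $1-\tau u_{\bxi}(\bx)$. The law of $X$ is the same under both, and the likelihood ratio of the gamma vectors is
\[
L_{\bxi}=\prod_{\bx}\{1-\tau u_{\bxi}(\bx)\}^{\alpha_{\bx}}\exp\{\tau u_{\bxi}(\bx)\gamma_{\bx}\}.
\]
All further expectations are under $H_0$, where the law of $(X,\gamma,Z)$ does not depend on $\bxi$. Using $(1-a)^2/(1-2a)\le1+2a^2$ for $|a|\le1/4$, we have
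\[
2\,\mathrm{TV}_{\bxi}=E\big|E(L_{\bxi}\mid X,Z)-E(L_{\bxi}\mid X)\big|,\qquad EL_{\bxi}^2\le\exp(2\tau^2M\bar\alpha)\le C .
\]

Given $X$, the vector $\zeta=(\gamma_{\bx}^{1/2})$ has a density whose negative logarithm has Hessian at least $2I$ on a convex domain. For such a law and any function $h$,
\begin{equation}
V\{h(\zeta)\}\le\tfrac12E|\nabla h(\zeta)|^2,\qquad E\exp\{h(\zeta)-Eh(\zeta)\}\le\exp\{\mathrm{Lip}(h)^2/4\};
\label{conc}
\end{equation}
see Bakry, Gentil and Ledoux (2014, Chapters 4 and 5). Fix $T>1$ and put $\tilde\gamma_{\bx}=\min(\gamma_{\bx},T^4\bar\alpha)$. The first inequality in (\ref{conc}) gives
\[
E\,V(\gamma_{\bx}-\tilde\gamma_{\bx}\mid X)\le2E\big(\gamma_{\bx}1_{\{\gamma_{\bx}>T^4\bar\alpha\}}\big)\le4\bar\alpha/T^4 .
\]
Define $\tilde L_{\bxi}$ by replacing $\gamma_{\bx}$ in $L_{\bxi}$ with $\tilde\gamma_{\bx}+E(\gamma_{\bx}-\tilde\gamma_{\bx}\mid X)$ and then taking the minimum with $T$. The map $a\mapsto\min\{T,\exp(a)\}$ is $T$-Lipschitz, so
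\[
E|L_{\bxi}-\tilde L_{\bxi}|\le EL_{\bxi}^2/T+T\tau(4M\bar\alpha/T^4)^{1/2}\le C/T .
\]

The map $\zeta\mapsto\tilde\gamma$ has Lipschitz constant $2T^2\bar\alpha^{1/2}$. By orthogonality of the $u_{\bxi}$, for any signs $\sigma_{\bxi}$ the function $\sum_{\bxi}\sigma_{\bxi}\tilde L_{\bxi}$ of $\zeta$ has Lipschitz constant at most
\[
F^{1/2}\cdot T\cdot\tau(M/2)^{1/2}\cdot2T^2\bar\alpha^{1/2}\le CT^3F^{1/2}.
\]
For each of the at most $2^{k_n}$ values $j$ of the message, let $\sigma_{\bxi}(j)$ be the sign of $E(\tilde L_{\bxi}\mid X,Z=j)-E(\tilde L_{\bxi}\mid X)$. These signs are fixed given $X$. The second inequality in (\ref{conc}) and the usual bound for a maximum of sub-Gaussian variables give
\begin{align*}
\sum_{\bxi}E\big|E(\tilde L_{\bxi}\mid X,Z)-E(\tilde L_{\bxi}\mid X)\big|
&\le E\max_j\sum_{\bxi}\sigma_{\bxi}(j)\{\tilde L_{\bxi}-E(\tilde L_{\bxi}\mid X)\}\\
&\le CT^3(Fk_n)^{1/2}.
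\end{align*}
Therefore $F^{-1}\sum_{\bxi}\mathrm{TV}_{\bxi}\le C/T+CT^3(k_n/F)^{1/2}$. Since $k_n/F\to0$, letting $n\to\infty$ and then $T\to\infty$ contradicts (\ref{tvlow}). \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin 0.5cm \itemindent -0.5cm \itemsep 0pt}
\item Assouad, P. (1983). Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33, 233--282.
\item Bakry, D., Gentil, I., and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\item Chan, K. C. G., Yam, S. C. P., and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. \emph{Journal of the Royal Statistical Society, Series B}, 78, 673--700.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association}, 87, 376--382.
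\item Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography Conference}, 265--284.
\item Firth, D. and Bennett, K. E. (1998). Robust models in probability sampling. \emph{Journal of the Royal Statistical Society, Series B}, 60, 3--21.
\item Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Annals of Mathematical Statistics}, 36, 1707--1722.
\item Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item Gupta, V., Jung, C., Noarov, G., Pai, M. M., and Roth, A. (2022). Online multivalid learning: means, moments, and prediction intervals. \emph{Innovations in Theoretical Computer Science}.
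\item Haghtalab, N., Jordan, M. I., and Zhao, E. (2023). A unifying perspective on multi-calibration: game dynamics for multi-objective learning. \emph{Advances in Neural Information Processing Systems}, 36.
\item Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica}, 66, 315--331.
\item Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69, 217--232.
\item Haziza, D. and Lesage, \'E. (2016). A discussion of weighting procedures for unit nonresponse. \emph{Journal of Official Statistics}, 32, 129--145.
\item H\'ebert-Johnson, \'U., Kim, M. P., Reingold, O., and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. \emph{International Conference on Machine Learning}.
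\item Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Annals of Statistics}, 49, 3206--3227.
\item Kim, J. K., Park, S., Chen, Y., and Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. \emph{Journal of the Royal Statistical Society, Series A}, 184, 941--963.
\item Kim, M. P., Kern, C., Goldwasser, S., Kreuter, F., and Reingold, O. (2022). Universal adaptability: target-independent inference that competes with propensity scoring. \emph{Proceedings of the National Academy of Sciences}, 119, e2108097119.
\item Klivans, A. R. and Sherstov, A. A. (2010). Lower bounds for agnostic learning via approximate rank. \emph{Computational Complexity}, 19, 581--604.
\item Kremer, I., Nisan, N., and Ron, D. (1999). On randomized one-round communication complexity. \emph{Computational Complexity}, 8, 21--49.
\item Kwon, Y., Kim, J. K., and Qiu, Y. (2024). Generalized entropy calibration for analyzing voluntary survey data. arXiv:2412.12405.
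\item Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.
\item Liu, Y. and Qin, J. (2022). Tuning-parameter-free optimal propensity score matching approach for causal inference. arXiv:2205.13200.
\item Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19, 1574--1609.
\item \emph{Sharp bounds and inference for treatment effects in a population known only through aggregate data}. Preprint, arXiv:2612.47287.
\item Sheng, Y., Sun, Y., and Huang, C.-Y. (2026). Transportable inference using target population summary statistics under covariate shift. arXiv:2603.02474.
\item Stone, C. J. (1977). Consistent nonparametric regression. \emph{Annals of Statistics}, 5, 595--620.
\item Wu, C. and Sitter, R. R. (2001). A model-calibration approach to using complete auxiliary information from survey data. \emph{Journal of the American Statistical Association}, 96, 185--193.
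\end{list}}

\end{document}
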